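\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\LC}{\mathcal L}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\bM}{\mathbb M}
\newcommand{\bB}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Local Entropy of Log-Concave Distributions\\ in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates in Fr\'echet regression are often derived from a local
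entropy integral of the response space. For distributions on an interval with
the quadratic Wasserstein distance, this integral is known to grow like
\(\delta^{-1/2}\) on balls of radius \(\delta\) with absolutely continuous
centers. We determine how much is gained by restricting the space to
log-concave distributions, on a cube of any dimension \(d\). At every center
whose log-density has a nonsingular Hessian on a set of positive measure, the
integral has the exact order \(\delta^{-d/6}\) for \(d\le5\) and is infinite for
\(d\ge6\). The same holds for uniform integrals over sets containing such a
center. The main step is to find the covering entropy of the log-concave class
at radius \(\eta\). Its order is \(\eta^{-d/3}\) for \(d\le5\) and
\(\eta^{-2(d-1)/5}\) for \(d\ge7\). For \(d=6\), it is \(\eta^{-2}\) up to a
logarithmic factor. The change of exponent is caused by the boundary of the
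support. We also find the entropy exponent for Wasserstein distances of every
finite order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fr\'echet regression \citep{PM2019} predicts a response in a metric space
\((\bM,d_\bM)\) by minimizing a conditional expected squared distance. The
rates that empirical process theory yields for its estimators depend on the
local entropy integral
\begin{equation}\label{eq:I}
I_\bM(y,\delta):=\int_0^1
\sqrt{1+\log N\bigl(\delta\eps,B_\bM(y,\delta),d_\bM\bigr)}\dd\eps
\end{equation}
at the target \(y\in\bM\). Here \(B_\bM(y,\delta)\) is the open ball in \(\bM\),
and \(N(\eta,S,d_\bM)\) is the least size of a cover of \(S\) by open balls of
radius \(\eta\) centered in \(S\). \citet{PM2019} assume that \eqref{eq:I} stays
bounded as \(\delta\to0\). \citet{IJP2025} assume only that
\begin{equation}\label{eq:alpha}
I_\bM(y,\delta)=O(\delta^{\alpha-1})\quad\text{as}\quad\delta\to0
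\end{equation}
for some \(0<\alpha\le1\), and their rates improve as \(\alpha\) increases.

Consider the distributions on a compact interval with the quadratic Wasserstein
distance \(W_2\). \citet{PM2026} verified \eqref{eq:alpha} with \(\alpha=1/2\)
on this space, and with \(\alpha=1\) on a finite-dimensional subset.
\citet{IJP2026} showed that \(\alpha=1\) can fail even if all densities are
bounded above and below. \citet{IJ2026} then proved that \(\alpha=1/2\) is
optimal at every center with a nonzero absolutely continuous component. They
also proved that nothing is gained by keeping only the strictly increasing
absolutely continuous distribution functions. For distributions on
\([0,1]^d\), the covering entropy has exponent \(d\) \citep{Kloeckner2012}, so
the need for a smaller response space is greater still.

Log-concavity is a natural restriction. It defines an infinite-dimensional
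class without a smoothness parameter or a lower bound on the density. Its
entropy has been studied in the Hellinger distance. For suitably normalized
log-concave densities, \citet{DW2016} obtained the exponent \(1/2\) when
\(d=1\). \citet{KS2016} proved that the exponent is at least
\(\max\{d/2,d-1\}\), with equality for \(d\le3\). The second term comes from the
boundary of the support, and \citet{GW2017} found a similar effect for convex
functions in \(L^p\). One expects smaller exponents in the Wasserstein distance,
which behaves like a norm of smoothness \(-1\) for densities bounded above and
below on a common domain \citep{Peyre2018,NWB2022}. This comparison does not
apply to log-concave densities, whose supports vary and which may fall to zero
across arbitrarily thin layers. To our knowledge, the order of their
Wasserstein entropy has not been determined before.

In this paper, we prove that the class \(\LC\) of log-concave distributions on
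\([0,1]^d\) satisfies
\begin{equation}\label{eq:intro-global}
\log N(\eta,\LC,W_2)\asymp
\begin{cases}
\eta^{-d/3},&d\le5,\\
\eta^{-2(d-1)/5},&d\ge7,
\end{cases}
\quad\text{as}\quad\eta\to0.
\end{equation}
For \(d=6\), our lower and upper bounds have orders \(\eta^{-2}\) and
\(\eta^{-2}\log^3(1/\eta)\). We also prove a local lower bound at every center
\(\mu\) whose log-density has a nonsingular Hessian on a set of positive
measure. At such centers, \(I_\LC(\mu,\delta)\asymp\delta^{-d/6}\) for
\(d\le5\), and the integral is infinite for \(d\ge6\). Thus, the best exponent in
\eqref{eq:alpha} at these centers is \(\alpha=1-d/6\) for \(d\le5\). On an
interval, log-concavity raises it from \(1/2\) to exactly \(5/6\). Our results
concern the entropy condition only, and not the other assumptions used in
Fr\'echet regression.

The upper bound is the main difficulty. We join two densities by interpolating
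their level sets, so that the velocity of the path is linear in a difference of
semiconcave functions. We then expand this difference in the level variable. A
trace inequality for ordered graphs allows the fine terms of the expansion to be
recorded with less accuracy than the coarse ones, however close the level sets
are to each other.

Section~\ref{sec:pointwise} proves the pointwise bounds for log-concave
distributions. Section~\ref{sec:bodies} studies uniform distributions on convex
bodies, which account for the second exponent in \eqref{eq:intro-global}.
Suprema over ball centers are considered in Section~\ref{sec:uniform}.

\section{Pointwise local entropy bounds for log-concave distributions}
\label{sec:pointwise}

Fix \(d\ge1\) and \(1<p<\infty\), and put \(q:=p/(p-1)\). The Wasserstein
distance of order \(p\) is
\[
W_p(\mu,\nu):=\inf_\pi\left(\int|x-x'|^p\dd\pi(x,x')\right)^{1/p},
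\]
where \(\pi\) ranges over the couplings of \(\mu\) and \(\nu\). Balls of
distributions and the integral \eqref{eq:I} refer to \(W_p\). Closed Euclidean
balls are written \(\bB(x,r)\).

A probability measure on \(\R^d\) is log-concave if it has a density \(e^{-V}\)
on the affine hull of its support, where \(V\) is convex and may take the value
\(+\infty\). Let \(\LC\) be the set of those supported in \([0,1]^d\). By
Alexandrov's theorem, a convex function has a second-order Taylor expansion at
almost every interior point of its domain. We call \(\mu\in\LC\) \emph{curved} if
it has a density \(e^{-V}\) on \(\R^d\) and the Hessian in this expansion is
positive definite on a set of positive Lebesgue measure. Truncated normal
distributions are curved. For \(d=1\), the condition says that the measure
\(V''\) has a nonzero absolutely continuous component.

Define
\[
\beta:=\frac{p(d-1)}{2p+1},\quad
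\gamma:=\max\left\{\frac d3,\beta\right\},\quad
\kappa:=1-\frac\beta q=\frac{3p-d(p-1)}{2p+1}.
\]
Then \(\beta+\kappa/3=d/3\). For \(p=2\), we have \(\kappa=(6-d)/5\). For
\(0<\eta\le1\), put
\[
H(\eta):=\begin{cases}
\eta^{-\gamma},&\kappa\ne0,\\
\eta^{-\gamma}\{\log(e/\eta)\}^{1+\gamma},&\kappa=0.
\end{cases}
\]

\begin{theorem}\label{thm:main}
There is a constant \(C\), depending only on \(d\) and \(p\), such that
\begin{equation}\label{eq:upper}
\log N(\delta\eps,B_\LC(\mu,\delta),W_p)\le CH(\delta\eps),
\quad\mu\in\LC,\quad0<\delta,\eps\le1.
\end{equation}
For each curved \(\mu\in\LC\), there are \(c_\mu>0\) and \(0<\eps_\mu\le1\),
depending only on \(\mu\) and \(p\), such that
\begin{equation}\label{eq:lower}
\log N(\delta\eps,B_\LC(\mu,\delta),W_p)\ge c_\mu(\delta\eps)^{-d/3},
\quad0<\delta\le1,\quad0<\eps\le\eps_\mu.
\end{equation}
In particular, let \(p=2\) and let \(\mu\) be curved. If \(d\le5\), then
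\[
I_\LC(\mu,\delta)\asymp\delta^{-d/6}\quad\text{as}\quad\delta\to0.
\]
If \(d\ge6\), then \(I_\LC(\mu,\delta)=\infty\) for all \(0<\delta\le1\).
\end{theorem}

\begin{proof}
The \emph{cost} of a finite partition is the logarithm of its number of cells.
The cost of a common refinement is at most the sum of the costs. Let
\(\LC^*\supseteq\LC\) be the set of log-concave distributions on \(\R^d\) with
\(\int|x|^2\dd\mu\le d\). In Steps 1--5, we partition \(\LC^*\) at cost at most
\(CH(\eta)\) into cells of diameter at most \(C\eta\). After rescaling \(\eta\)
by a constant, this gives
\begin{equation}\label{eq:subset}
\log N(\eta,S,W_p)\le CH(\eta),\quad
\emptyset\ne S\subseteq\LC^*,\quad0<\eta\le1,
\end{equation}
and hence \eqref{eq:upper}. Constants in these steps depend only on \(d\), \(p\)
and two numbers \(\Lambda,R\ge2\), which will be fixed in terms of \(d\). To sum
costs, we use
\begin{equation}\label{eq:H}
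H(\lambda\eta)\le\lambda^{-\gamma}H(\eta),\quad1\le\lambda\le1/\eta.
\end{equation}

We bound distances by the dual form of the Benamou--Brenier inequality. Let
\((\mu_s)_{0\le s\le1}\) be probability measures with finite \(p\)th moments such
that \(s\mapsto\int\phi\dd\mu_s\) is continuously differentiable for every
\(\phi\in C_c^\infty(\R^d)\). Then
\begin{equation}\label{eq:path}
\left|\frac{\mathrm d}{\mathrm ds}\int\phi\dd\mu_s\right|
\le\eta\|\nabla\phi\|_{L^q(\mu_s)}\ \text{ for all }s,\phi
\quad\Longrightarrow\quad W_p(\mu_0,\mu_1)\le\eta.
\end{equation}
Indeed, the Hahn--Banach theorem gives a vector field \(v\) of norm at most
\(\eta\) in \(L^p(\mathrm d\mu_s\dd s)\) with
\(\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0\). Any weakly continuous
solution of this equation satisfies
\(W_p(\mu_0,\mu_1)\le\int_0^1\|v_s\|_{L^p(\mu_s)}\dd s\)
\citep[Theorem~8.3.1]{AGS2008}.

\step{Step 1: Semiconcave functions in a weak norm.}
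For \(k\ge1\), let \(\mathcal R_k\) be the set of \(\Lambda\)-Lipschitz functions
\(g:[0,1]^k\to[-\Lambda,\Lambda]\) such that \(g(x)-\Lambda|x|^2\) is concave.
Let \(\Pi_m\) be the operator that averages a function over each of the \(m^k\)
grid cubes of side \(1/m\). For \(0<\lambda\le1\), define the norm
\[
\|\Phi\|_{(\lambda)}:=\|\Phi\|_1+
\sup_{j\in\{1,2,4,\ldots\}}j^\lambda\|\Phi-\Pi_j\Phi\|_1.
\]
Let \(m\) be a power of two. We claim that \(\mathcal R_k\) has a partition of
cost at most \(Cm^k\) such that the difference \(D\) of any two members of a cell
satisfies
\begin{equation}\label{eq:weak}
\|D\|_\infty\le m^{-2},\qquad
\left|\int D\Phi\right|\le Cm^{-2-\lambda}\|\Phi\|_{(\lambda)}
\quad\text{for all }\Phi.
\end{equation}
This is an instance of the multiplicativity of entropy numbers \citep{CS1990},
and we give the short argument.

By the theorem of \citet{Bronshtein1976}, a uniformly bounded and uniformly
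Lipschitz class of convex functions on \([0,1]^k\) has covering entropy at most
\(C\eta^{-k/2}\) in the supremum norm; see also
\citet[Corollary~2.7.10]{VW1996}. This gives the first inequality at cost
\(Cm^k\). Within a cell, the average over any given cube ranges in an interval of
length \(m^{-2}\). For each dyadic \(j\le m\) and each cube of side \(1/j\), split
this interval into \((m/j)^2\) equal parts. The additional cost is at most
\(\sum_j2j^k\log(m/j)\le Cm^k\), and now \(\|\Pi_jD\|_\infty\le j^2m^{-4}\).
Summing over dyadic \(j\), we have
\[
\int D\Phi=\int(\Pi_1D)\Phi+\sum_{j<m}\int(\Pi_{2j}D)(\Phi-\Pi_j\Phi)
+\int D(\Phi-\Pi_m\Phi).
\]
The absolute value is at most
\((m^{-4}+4m^{-4}\sum_{j<m}j^{2-\lambda}+m^{-2-\lambda})\|\Phi\|_{(\lambda)}\),
which proves \eqref{eq:weak}.

\step{Step 2: Traces on ordered graphs.}
Put \(Y:=[0,1]^{d-1}\), understood as a point of unit mass when \(d=1\). For
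\(\Lambda\)-Lipschitz functions \(a\le b\) from \(Y\) to \([0,\Lambda]\), let
\[
\Omega(a,b):=\{(y,z)\in Y\times\R:a(y)<z<b(y)\}.
\]
Let \(\psi\) be smooth near \(\{a(y)\le z\le b(y)\}\), and write
\(\psi_a(y):=\psi(y,a(y))\). For \(d\ge2\), we claim that
\begin{align}
\|\psi_b-\psi_a\|_{(1/p)}&\le C\|\nabla\psi\|_{L^q(\Omega(a,b))},
\label{eq:trace-two}\\
\|\psi_b-\Pi_m\psi_b\|_1&\le Cm^{-1/p}\|\nabla\psi\|_{L^q(\Omega(a,b))}
\quad\text{if }b-a\ge1/\Lambda,\quad m\in\mathbb N.\label{eq:trace-one}
\end{align}
The first inequality requires no gap between the graphs.

Let \(Q\subseteq Y\) be a grid cube of side \(r=1/m\), and put
\(\Omega_Q:=\Omega(a,b)\cap(Q\times\R)\). Suppose first that \(b-a\ge r/\Lambda\)
throughout \(Q\). Apply the trace and Poincar\'e inequalities on the box
\(Q\times(0,r/\Lambda)\) to the Lipschitz function \(\psi(y,b(y)-z)\). By scaling,
there is a number \(c_Q\) with
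\[
\int_Q|\psi_b-c_Q|^q\le Cr^{q-1}\int_{\Omega_Q}|\nabla\psi|^q.
\]
The same holds for \(\psi_a\) with another number. In the remaining case,
\(b-a\le Cr\) throughout \(Q\), and H\"older's inequality in \(z\) gives
\[
\int_Q|\psi_b-\psi_a|^q\le Cr^{q-1}\int_{\Omega_Q}|\nabla\psi|^q.
\]
In \(L^q(Q)\), the distance from a function to its average is at most twice its
distance to any constant. Summing over \(Q\) and using \((q-1)/q=1/p\), we obtain
\eqref{eq:trace-one}, and the same bound for \(\psi_b-\psi_a\) without the gap
assumption. Since also
\(\|\psi_b-\psi_a\|_1\le\int_{\Omega(a,b)}|\partial_z\psi|\), this proves
\eqref{eq:trace-two}.

\step{Step 3: Expansion in the level variable.}
Write the points of \([0,1]^d\) as \((t,y)\in[0,1]\times Y\). For \(0<\eta\le1\),
we construct a partition of \(\mathcal R_d\) of cost at most \(CH(\eta)\) with the
following property. Let \(D\) be the difference of two members of a cell. Let
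\(u:[0,1]\times Y\to[2/\Lambda,\Lambda]\) be \(\Lambda\)-Lipschitz and
nondecreasing in \(t\), and let \(\psi\) be smooth on \(Y\times(0,\infty)\). Then
\begin{equation}\label{eq:slab}
\left|\int_0^1\!\!\int_YD(t,y)\,\psi(y,u(t,y))\dd y\dd t\right|
\le C\eta\bigl(\|\psi\|_{L^q(\Omega)}+\|\nabla\psi\|_{L^q(\Omega)}\bigr),
\end{equation}
where \(\Omega:=\Omega(1/\Lambda,u(1,\cdot))\). The partition will not depend on
\(u\) or \(\psi\).

Normalize the sum of the two norms to be one, and put
\(\Phi(t,y):=\psi(y,u(t,y))\). For \(1/\Lambda\le z\le u(1,y)\),
\begin{equation}\label{eq:line}
|\psi(y,z)|\le\Lambda\int_{1/\Lambda}^{2/\Lambda}|\psi(y,z')|\dd z'
+\int_{1/\Lambda}^{u(1,y)}|\partial_z\psi(y,z')|\dd z'.
\end{equation}
Since \(u\) is monotone in \(t\), the last integral also bounds the total
variation of \(\Phi(\cdot,y)\). Let \(P_n\) denote averaging in \(t\) over \(n\)
equal intervals. It follows that
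\begin{equation}\label{eq:BV}
\sup_t\|\Phi(t,\cdot)\|_1\le C,\qquad\|\Phi-P_n\Phi\|_1\le C/n.
\end{equation}
In particular, \eqref{eq:slab} holds for \(\eta>1\) with the trivial partition.

For \(\eta\le1\), let \(n_*\) be the power of two with
\(\eta^{-1/3}<n_*\le2\eta^{-1/3}\). Start from the partition of Step 1 with
\(k=d\) and \(m=n_*\), whose cost is at most \(C\eta^{-d/3}\). If \(d=1\), then
\eqref{eq:BV} gives \(\|\Phi\|_{(1)}\le C\), and \eqref{eq:weak} proves
\eqref{eq:slab}.

Now let \(d\ge2\). Let \(\bar D\) and \(\bar\Phi\) be the averages of \(D\) and
\(\Phi\) over \(t\in[0,1]\). For a dyadic interval \(J\), let \(D_J(y)\) be one
half of the difference between the averages of \(D(\cdot,y)\) over the right and
left halves of \(J\). Define \(\Phi_J\) in the same way. With \(n\) running over
powers of two, the Haar expansion in \(t\) gives
\begin{equation}\label{eq:haar}
\iint D\Phi=\int_Y\bar D\bar\Phi
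+\sum_{n<n_*}\frac1n\sum_{|J|=1/n}\int_YD_J\Phi_J
+\iint D(\Phi-P_{n_*}\Phi).
\end{equation}
The last term is at most \(Cn_*^{-3}\le C\eta\) in absolute value. By
\eqref{eq:trace-one} and \eqref{eq:BV}, \(\|\bar\Phi\|_{(1/p)}\le C\). The
function \(2\Phi_J\) is an average of differences
\(\Phi(t',\cdot)-\Phi(t,\cdot)\) with \(t<t'\) in \(J\). Hence,
\eqref{eq:trace-two} gives
\[
\|\Phi_J\|_{(1/p)}\le C\|\nabla\psi\|_{L^q(\Omega_J)},\quad
\Omega_J:=\Omega\bigl(u(\inf J,\cdot),u(\sup J,\cdot)\bigr).
\]
For fixed \(n\), the sets \(\Omega_J\) are disjoint subsets of \(\Omega\).
H\"older's inequality therefore yields
\begin{equation}\label{eq:gain}
\frac1n\sum_{|J|=1/n}\|\Phi_J\|_{(1/p)}\le Cn^{-1/q}.
\end{equation}

The average of a member of \(\mathcal R_d\) over an interval of \(t\) belongs to
\(\mathcal R_{d-1}\). For each \(n<n_*\), refine the partition by applying Step 1,
with \(k=d-1\) and a power of two \(m=m_n\), to the averages over the \(2n\) dyadic
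intervals of length \(1/(2n)\). This costs at most \(Cnm_n^{d-1}\). By
\eqref{eq:weak}, \eqref{eq:haar} and \eqref{eq:gain},
\[
\left|\iint D\Phi\right|\le C\eta+C\sum_{n<n_*}m_n^{-2-1/p}n^{-1/q},
\]
where the term \(n=1\) also accounts for \(\int_Y\bar D\bar\Phi\). Set
\[
\eta_n:=\begin{cases}
\eta\,(n/n_*)^{\kappa/(2\beta)},&\kappa>0,\\
\eta/\log_2n_*,&\kappa=0,\\
\eta\,n^{\kappa/(2\beta)},&\kappa<0,
\end{cases}
\]
and let \(m_n\ge1\) be the least power of two with
\(m_n^{-2-1/p}n^{-1/q}\le\eta_n\). Since \(\sum_{n<n_*}\eta_n\le C\eta\), we
obtain \eqref{eq:slab}. Since \(\eta_nn^{1/q}\le\eta^{2/3}\le1\), we have
\(m_n\le2(\eta_nn^{1/q})^{-p/(2p+1)}\). Consequently,
\[
\sum_{n<n_*}nm_n^{d-1}\le C\sum_{n<n_*}n^\kappa\eta_n^{-\beta}
\le C\eta^{-\beta}\times\begin{cases}
n_*^\kappa,&\kappa>0,\\
(\log_2n_*)^{1+\beta},&\kappa=0,\\
1,&\kappa<0.
\end{cases}
\]
This is at most \(CH(\eta)\), because \(\beta+\kappa/3=d/3\).

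\step{Step 4: Densities with comparable level sets.}
Let \(\mathcal G\) be the set of probability measures with a density of the form
\[
f=\int_0^\infty e^{-t}\mathbf1_{K_t}\dd t,
\]
where the \(K_t\) are convex bodies subject to the following condition. For each
unit vector \(\xi\), the support function
\(h(t,\xi):=\max_{x\in K_t}\langle\xi,x\rangle\) takes values in \([1/R,R]\) and is
nondecreasing, concave and \(R\)-Lipschitz in \(t\ge0\). We partition
\(\mathcal G\) at cost at most \(CH(\eta)\) into cells of diameter at most
\(C\eta\).

Parametrize each of the \(2d\) facets \(F\) of \([-1,1]^d\) by an affine bijection
\(e_F:Y\to F\). The maps \(X_F(y,z):=z^{1/d}e_F(y)\), \(z>0\), have the constant
Jacobian \(c_d:=2^{d-1}/d\), and their images tile \(\R^d\) up to a null set. In
these coordinates, \(K_t\) is given by \(z\le u^F(t,y)\), where
\[
u^F(t,y)^{-1/d}=\sup_{|\xi|=1}\frac{\langle\xi,e_F(y)\rangle}{h(t,\xi)}
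\in[1/R,R\sqrt d].
\]
Fix an integer \(\ell\ge0\). On \(0\le t\le1\), the function \(h(\ell+t,\xi)\) is
a minimum of supporting lines \(a+bt\) with \(0\le b\le R\) and
\(1/R\le a+bt\le2R\). Let \(\chi\) be a smooth nonincreasing function on \(\R\)
with \(\chi(v)=v^{-d}\) for \(v\ge1/R\). Then \(u^F(\ell+t,y)\) is the infimum of
the functions
\[
\chi\left(\frac{\langle\xi,e_F(y)\rangle}{a+bt}\right),
\]
whose \(C^2\) norms in \((t,y)\) are bounded in terms of \(d\) and \(R\). We can
therefore fix \(\Lambda=\Lambda(d,R)\) so that \(2/\Lambda\le u^F\le\Lambda\) and
both \(u^F(\ell+t,y)\) and \(e^{-t}u^F(\ell+t,y)\) belong to \(\mathcal R_d\).

For each \(F\) and \(\ell\), apply Step 3 to the functions
\(e^{-t}u^F(\ell+t,y)\) with accuracy \(\eta e^{\ell/(2p)}\). Only finitely many of
these partitions are nontrivial. By \eqref{eq:H}, the induced partition of
\(\mathcal G\) has cost at most \(CH(\eta)\).

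Take two members of a cell, with functions \(u_0^F\) and \(u_1^F\), and put
\(u_s^F:=(1-s)u_0^F+su_1^F\). Let \(K_{t,s}\) be the star-shaped set given by
\(z\le u_s^F(t,y)\), and let \(\mu_s\) have the density
\(f_s:=\int_0^\infty e^{-t}\mathbf1_{K_{t,s}}\dd t\). The total mass is affine in
\(s\), so each \(\mu_s\) is a probability measure. For smooth \(\phi\) and
\(\psi^F:=\phi\circ X_F\),
\begin{equation}\label{eq:velocity}
\frac{\mathrm d}{\mathrm ds}\int\phi\dd\mu_s
=c_d\sum_F\int_0^\infty\!\!\int_Ye^{-t}(u_1^F-u_0^F)(t,y)\,
\psi^F(y,u_s^F(t,y))\dd y\dd t.
\end{equation}
This vanishes for constant \(\phi\). We may thus assume that \(\phi\) has mean zero
on the cube given by \(z\le2/\Lambda\), which lies in every \(K_{t,s}\). Put
\(\Omega_\ell^F:=\Omega(1/\Lambda,u_s^F(\ell+1,\cdot))\). The derivative of \(X_F\)
is bounded on this set. The Poincar\'e inequality on the cube and \eqref{eq:line}
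give
\begin{equation}\label{eq:poincare}
\|\psi^F\|_{L^q(\Omega_\ell^F)}+\|\nabla\psi^F\|_{L^q(\Omega_\ell^F)}
\le C\|\nabla\phi\|_{L^q(K_{\ell+1,s})}
\le Ce^{\ell/q}\|\nabla\phi\|_{L^q(\mu_s)},
\end{equation}
where the last inequality uses \(f_s\ge e^{-\ell-1}\) on \(K_{\ell+1,s}\). Split
the integral in \eqref{eq:velocity} at the integers. By \eqref{eq:slab} and
\eqref{eq:poincare},
\[
\left|\frac{\mathrm d}{\mathrm ds}\int\phi\dd\mu_s\right|
\le C\sum_{\ell\ge0}e^{-\ell}\,\eta e^{\ell/(2p)}\,e^{\ell/q}
\|\nabla\phi\|_{L^q(\mu_s)}
\le C\eta\|\nabla\phi\|_{L^q(\mu_s)}.
\]
Hence, \(W_p(\mu_0,\mu_1)\le C\eta\) by \eqref{eq:path}.

\step{Step 5: General log-concave distributions.}
For an affine map \(T\), let \(\|T\|\) be the largest absolute value of its
coefficients, and let \(T_\#\nu\) be the image of a measure \(\nu\). Put
\(b_k:=1+2^k\). We show that, for a suitable \(R=R(d)\), every \(\mu\in\LC^*\) can
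be written as
\begin{equation}\label{eq:mixture}
\mu=\sum_{k\in\mathbb Z}w_k(T_k)_\#\nu_k,\qquad
\nu_k\in\mathcal G,\quad\|T_k\|\le Cb_k,\quad0\le w_kb_k^p\le C2^{-|k|}.
\end{equation}

The measure \(\mu\) is the image, under an affine map of bounded norm, of a
log-concave distribution on \(\R^d\) with mean zero and identity covariance. If
\(\mu\) is degenerate, one appends independent normal coordinates to see this. It
therefore suffices to treat such a standardized distribution. Its upper
semicontinuous density satisfies \(f(x)\le Ce^{-c|x|}\), with positive constants
depending only on \(d\) \citep{KS2016}. Let \(x_0\) be a mode, and put
\[
L_t:=\{x:f(x)\ge e^{-t}f(x_0)\},\quad t>0.
\]
The exponential bound and \(\int f=1\) imply that \(f(x_0)\asymp1\). Thus, \(L_t\)
is a convex body contained in \(\bB(0,C(1+t))\). We have \(f=\sum_kf_k\), where
\[
f_k:=f(x_0)\int_\tau^{2\tau}e^{-t}\mathbf1_{L_t}\dd t,\quad\tau=2^k.
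\]
The mass \(w_k:=\int f_k\) is at most \(C\tau e^{-\tau}(1+\tau)^d\), which gives
the last bound in \eqref{eq:mixture}.

By John's theorem, there is an invertible affine map \(A\) with
\(\bB(0,1)\subseteq AL_{\tau/2}\subseteq\bB(0,d)\). Log-concavity gives
\(L_{2\tau}-x_0\subseteq4(L_{\tau/2}-x_0)\), so \(AL_{2\tau}\subseteq\bB(0,7d)\).
It also shows that the support function of \(AL_t\) is concave and nondecreasing in
\(t\). This function lies in \([1,7d]\) on \([\tau/2,2\tau]\), so its slope on
\([\tau,2\tau]\) is at most \(14d/\tau\). Substitute
\[
t=\sigma(v):=-\log\bigl(e^{-2\tau}+(e^{-\tau}-e^{-2\tau})e^{-v}\bigr),
\quad v\ge0.
\]
The function \(\sigma\) is concave and increasing, with
\(\sigma'=1-e^{\sigma-2\tau}\le\tau\). Moreover, \(e^{-t}\dd t\) is a constant
multiple of \(e^{-v}\dd v\). Hence, the image of \(f_k/w_k\) under \(A\) has a
density proportional to
\(\int_0^\infty e^{-v}\mathbf1_{AL_{\sigma(v)}}\dd v\). The support functions of
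these bodies are concave, nondecreasing and \(14d\)-Lipschitz in \(v\). A dilation
by a factor bounded above and below makes the constant of proportionality equal to
one, and produces \(\nu_k\in\mathcal G\). The inverse \(T_k\) of the combined map
sends \(\bB(0,1/R)\) into \(L_{2\tau}\), so \(\|T_k\|\le Cb_k\). This proves
\eqref{eq:mixture}.

Fix one such representation for each \(\mu\), and put
\(k_*:=\lfloor2p\log_2(1/\eta)\rfloor\). For \(|k|\le k_*\), record the cell of
\(\nu_k\) in the partition of Step 4 with accuracy \(\eta2^{|k|/(2p)}\). Also record
\(T_k/b_k\) to accuracy \(\eta\) and \(2^{|k|}w_kb_k^p\) to accuracy \(\eta^p\). By
\eqref{eq:H}, the total cost is at most
\[
CH(\eta)+C\log^2(e/\eta)\le CH(\eta).
\]
Let \(\mu\) and \(\mu'\) have the same record. For \(|k|\le k_*\), transport the
mass \(w_k\wedge w_k'\) between their \(k\)th components. The contribution to
\(W_p^p\) is at most
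\[
C(w_k\wedge w_k')\,b_k^p\,\eta^p2^{|k|/2}\le C\eta^p2^{-|k|/2}.
\]
The two remaining measures have equal mass. Any coupling of them contributes at
most a constant times the sum of their \(p\)th moments, and hence at most
\[
C\sum_{|k|\le k_*}|w_k-w_k'|b_k^p+C\sum_{|k|>k_*}2^{-|k|}\le C\eta^p.
\]
Therefore, \(W_p(\mu,\mu')\le C\eta\). This completes the proof of
\eqref{eq:subset} and \eqref{eq:upper}.

\step{Step 6: The lower bound.}
Let \(\mu\) be curved, with density \(f=e^{-V}\). Constants may now depend on
\(\mu\). As in \citet{IJ2026}, we use perturbations that preserve the mass of each
cell of a grid. Write
\[
G_x(v):=V(x+v)-V(x)-\langle\nabla V(x),v\rangle.
\]
By countable subadditivity, there are \(M\ge1\), \(r_0>0\) and a bounded set \(E\)
of positive measure such that
\[
|v|^2/M\le G_x(v)\le M|v|^2,\quad x\in E,\quad|v|\le r_0.
\]
We may also require that the closed \(r_0\)-neighborhood of \(E\) lie in the
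interior of \(\{V<\infty\}\). Then \(f\asymp1\) on this neighborhood.

Consider a grid of sufficiently small side \(r\). For a small constant \(c_0>0\),
the cubes in which \(E\) has measure less than \(c_0r^d\) contain at most half of
the measure of \(E\). Let \(Q_1,\ldots,Q_n\) be the other cubes, so that
\(n\ge cr^{-d}\). If \(\rho\) is a small enough constant multiple of \(r\), each
\(Q_j\) contains two disjoint balls \(\bB(x_j^\pm,2\rho)\) with centers in \(E\).

Put \(\rho_0:=\rho/(2M^2)\) and \(h:=M\rho_0^2\), so that \(h\asymp r^2\). For
\(x\in E\) and \(G=G_x\), define the convex functions
\[
G^+:=\max\{G,h\},\qquad
G^-:=\sup\{L:L\text{ is affine},\ L\le G,\ L(0)\le-h\}.
\]
On the interior of the domain, \(G-h\le G^-\le G\le G^+\le G+h\). For
\(|v|\le\rho_0/4\), we have \(0\le G(v)\le h/16\) and
\(G^-(v)\le\frac34G^-(0)+\frac14G(4v)\le-h/2\). Thus, both functions differ from
\(G\) by at least \(h/2\) on this ball.

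Both functions agree with \(G\) at interior points with \(|v|\ge\rho\). Indeed,
convexity gives \(G(v)\ge\rho|v|/M\ge h\) there, which settles the case of \(G^+\).
If \(L\) supports \(G\) at \(v\) and \(\lambda:=\rho_0/|v|\), then
\[
(1-\lambda)L(0)=L(\lambda v)-\lambda G(v)\le M\rho_0^2-\rho_0\rho/M=-h.
\]
Hence, \(L(0)\le-h\) and \(G^-(v)=G(v)\).

Modify \(V\) by using \(G^+\) near \(x_j^+\) and \(G^-\) near \(x_j^-\). The first
change removes a mass of order \(r^{d+2}\), and the second adds a mass of the same
order. We make the two masses equal by replacing the modification with the larger
effect by a convex combination of it and \(V\). Let \(g_j\) be the resulting change
of the density. It vanishes outside the balls \(\bB(x_j^\pm,\rho)\), is nonnegative
on \(\bB(x_j^-,\rho)\), and satisfies
\[
\int g_j=0,\qquad|g_j|\le Cr^2,\qquad\int_{\bB(x_j^-,\rho)}g_j\ge cr^{d+2}.
\]
For \(\theta\in\{0,1\}^n\), let \(\mu_\theta\) have the density
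\(f+\sum_j\theta_jg_j\). The modifications take place in disjoint closed balls, and
convexity is a local property. Hence, \(\mu_\theta\in\LC\).

The Poincar\'e inequality on each \(Q_j\) gives
\[
\left|\int\phi\dd(\mu_\theta-\mu)\right|
\le Cr^3\int_{\bigcup_jQ_j}|\nabla\phi|.
\]
The densities of \((1-s)\mu+s\mu_\theta\) are bounded below on these cubes, so
\eqref{eq:path} yields \(W_p(\mu_\theta,\mu)\le C_1r^3\). On the other hand, testing
against the \(1\)-Lipschitz function
\(\sum_j(\theta_j-\theta_j')(2\rho-|x-x_j^-|)_+\) gives
\[
W_p(\mu_\theta,\mu_{\theta'})\ge W_1(\mu_\theta,\mu_{\theta'})
\ge cr^{d+3}\sum_j|\theta_j-\theta_j'|.
\]
By the Varshamov--Gilbert lemma \citep[Lemma~4.7]{Massart2007}, \(\{0,1\}^n\)
contains at least \(e^{n/8}\) vectors, any two of which differ in at least \(n/4\)
coordinates. The corresponding distributions are at mutual distance at least
\(c_1r^3\). Choose \(r\) by \(c_1r^3=2\delta\eps\). If \(\eps_\mu\) is small enough
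and \(\eps\le\eps_\mu\), then \(r\) is as small as required above and
\(C_1r^3<\delta\). All these distributions then lie in \(B_\LC(\mu,\delta)\), and no
two lie in the same open ball of radius \(\delta\eps\). Since \(n\ge cr^{-d}\), this
proves \eqref{eq:lower}.

\medskip
Finally, let \(p=2\). By \eqref{eq:lower},
\[
I_\LC(\mu,\delta)\ge\sqrt{c_\mu}\,\delta^{-d/6}\int_0^{\eps_\mu}\eps^{-d/6}\dd\eps,
\quad0<\delta\le1,
\]
and the last integral is finite exactly when \(d\le5\). In that case
\(H(\eta)=\eta^{-d/3}\), and integrating \eqref{eq:upper} gives the matching upper
bound.
\end{proof}

\section{Class of uniform distributions on convex bodies}\label{sec:bodies}

When \(\kappa<0\), the exponent in \eqref{eq:upper} exceeds the one in
\eqref{eq:lower}. The next theorem shows that the larger exponent is already
attained by the subclass
\[
\U:=\{\mu\in\LC:\mu\text{ is uniform on a convex body with nonempty interior}\}.
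\]

\begin{theorem}\label{thm:bodies}
Let \(d\ge2\). There is a constant \(C\), depending only on \(d\) and \(p\), such that
\[
\log N(\delta\eps,B_\U(\mu,\delta),W_p)\le C(\delta\eps)^{-\beta},
\quad\mu\in\U,\quad0<\delta,\eps\le1.
\]
If \(\mu\) is uniform on a closed Euclidean ball in \((0,1)^d\), then there are
\(c_\mu>0\) and \(0<\eps_\mu\le1\), depending only on \(\mu\) and \(p\), such that
\[
\log N(\delta\eps,B_\U(\mu,\delta),W_p)\ge c_\mu(\delta\eps)^{-\beta},
\quad0<\delta\le1,\quad0<\eps\le\eps_\mu.
\]
This lower bound also holds with \(\LC\) in place of \(\U\). For \(p=2\) and such
\(\mu\), we have \(I_\U(\mu,\delta)\asymp\delta^{-(d-1)/5}\) as \(\delta\to0\) if
\(d\le5\), and the integral is infinite if \(d\ge6\).
\end{theorem}

\begin{proof}
By John's theorem, each member of \(\U\) has the form \(T_\#\nu\), where
\(\|T\|\le C\) and \(\nu\) is uniform on a convex body \(K\) of volume one with
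\(\bB(0,1/R)\subseteq K\subseteq\bB(0,R)\). Then \(\nu\in\mathcal G\) with
\(K_t=K\), so the functions \(u^F\) of Step 4 do not depend on \(t\) and belong to
\(\mathcal R_{d-1}\). Partition them by Step 1 with \(m\asymp\eta^{-p/(2p+1)}\), at
cost at most \(C\eta^{-\beta}\). By \eqref{eq:trace-one}, \eqref{eq:line} and
\eqref{eq:poincare} with \(\ell=0\),
\[
\|\psi^F(\cdot,u_s^F(\cdot))\|_{(1/p)}\le C\|\nabla\phi\|_{L^q(\mu_s)}.
\]
Hence, \eqref{eq:weak}, \eqref{eq:velocity} and \eqref{eq:path} show that the cells
have diameter at most \(Cm^{-2-1/p}\le C\eta\). Recording \(T\) to accuracy \(\eta\)
costs a further \(C\log(e/\eta)\). This proves the upper bound.

For the lower bound, we perturb the boundary of a ball, following the classical
approach of \citet{Dudley1974} and \citet{Bronshtein1976}. After a similarity
transformation, the ball is \(\{(y,z):|y|\le d,\ |z|\le b(y)\}\), where
\(b(y):=(d^2-|y|^2)^{1/2}\). Let \(\omega\) be its volume. Fix a nonzero smooth
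function \(\zeta\), supported in the interior of \(Y\), with \(\int\zeta=0\) and
\(|\zeta|\le1/2\). Let \(y_j+Y/m\), \(1\le j\le n:=m^{d-1}\), be the grid cubes in
\(Y\). Put
\[
\zeta_j(y):=\zeta(m(y-y_j)),\qquad
b_\theta:=b+m^{-2}\sum_j\theta_j\zeta_j,\quad\theta\in[0,1]^n.
\]
The function \(b\) is strongly concave. If the \(C^2\) norm of \(\zeta\) is small
enough, then for every \(m\) and \(\theta\), the body
\(\{-b(y)\le z\le b_\theta(y)\}\) is convex and stays in the image of \([0,1]^d\).
Its volume is \(\omega\). Let \(\mu_\theta\) be the uniform distribution on it.

Since \(\Pi_m(b_\theta-b)=0\), inequality \eqref{eq:trace-one} with \(a=0\) and a
sufficiently large \(\Lambda\) gives
\[
\left|\frac{\mathrm d}{\mathrm ds}\int\phi\dd\mu_{s\theta}\right|
=\frac1\omega\left|\int_Y(b_\theta-b)(y)\,\phi(y,b_{s\theta}(y))\dd y\right|
\le Cm^{-2-1/p}\|\nabla\phi\|_{L^q(\mu_{s\theta})}.
\]
Thus, \(W_p(\mu_\theta,\mu)\le C_1m^{-2-1/p}\) by \eqref{eq:path}.

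Now let \(\theta,\theta'\in\{0,1\}^n\) differ in at least \(n/4\) coordinates. Take a
smooth compactly supported function \(\chi_0\) that equals one on \([-1,1]\), and
define
\[
\phi(y,z):=\frac1m\chi_0\bigl(m(z-b(y))\bigr)\sum_j(\theta_j-\theta_j')\zeta_j(y)
\]
for \(y\in Y\), with \(\phi=0\) elsewhere. This function is \(C\)-Lipschitz and
vanishes outside a set \(S\) of volume at most \(C/m\). The cutoff equals one between
the graphs of \(b_\theta\) and \(b_{\theta'}\), so
\[
\int\phi\dd(\mu_\theta-\mu_{\theta'})
=\frac1{\omega m^3}\sum_j(\theta_j-\theta_j')^2\int\zeta_j^2\ge cm^{-3}.
\]
For an optimal coupling \(\pi\), H\"older's inequality bounds the left side by
\[
C\int|x-x'|\,\mathbf1\{x\in S\text{ or }x'\in S\}\dd\pi
\le Cm^{-1/q}\,W_p(\mu_\theta,\mu_{\theta'}).
\]
Therefore, \(W_p(\mu_\theta,\mu_{\theta'})\ge c_1m^{-2-1/p}\). Undoing the
similarity changes only \(c_1\) and \(C_1\). Choose
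\[
m:=\bigl\lfloor\{c_1/(2\delta\eps)\}^{p/(2p+1)}\bigr\rfloor.
\]
If \(\eps_\mu\) is small enough, then \(m\ge1\) and \(C_1m^{-2-1/p}<\delta\). The
Varshamov--Gilbert lemma gives at least \(\exp(m^{d-1}/8)\) members of
\(B_\U(\mu,\delta)\) at mutual distance at least \(2\delta\eps\). This proves the
lower bound for both \(\U\) and \(\LC\). The last assertion follows by integration,
since \(\beta/2=(d-1)/5\) for \(p=2\).
\end{proof}

The two lower bounds together determine the covering entropy of the whole class.
The case \(p=2\) of the following corollary is \eqref{eq:intro-global}.

\begin{corollary}\label{cor:global}
Let \(d\ge1\) and \(1<p<\infty\). If \(d(p-1)\ne3p\), then
\[
\log N(\eta,\LC,W_p)\asymp\eta^{-\max\{d/3,\ p(d-1)/(2p+1)\}}
\quad\text{as}\quad\eta\to0.
\]
If \(d(p-1)=3p\), the same lower bound holds, and the upper bound holds with the
additional factor \(\{\log(1/\eta)\}^{1+d/3}\).
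\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:subset}. For the lower bound, use the separated families
constructed in Theorem~\ref{thm:main} and, when \(d\ge2\), in
Theorem~\ref{thm:bodies}, with \(\delta=1\) and \(\eps=\eta\).
\end{proof}

\section{Uniform local entropy bounds}\label{sec:uniform}

In this section, \(p=2\). For a nonempty set \(\A\subseteq\LC\), consider the two
uniform integrals studied by \citet{IJ2026}:
\begin{align*}
I_\LC^{\mathrm{out}}(\A,\delta)&:=\sup_{\mu\in\A}I_\LC(\mu,\delta),\\
I_\LC^{\mathrm{in}}(\A,\delta)&:=\int_0^1\sup_{\mu\in\A}
\sqrt{1+\log N(\delta\eps,B_\LC(\mu,\delta),W_2)}\dd\eps.
\end{align*}
A single curved center is enough to determine the order of both.

\begin{theorem}\label{thm:uniform}
Suppose that \(\A\subseteq\LC\) contains a curved distribution. If \(d\le5\), then
there are \(c_\A>0\), depending only on \(\A\), and \(C\), depending only on \(d\),
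such that
\[
c_\A\delta^{-d/6}\le I_\LC^{\mathrm{out}}(\A,\delta)
\le I_\LC^{\mathrm{in}}(\A,\delta)\le C\delta^{-d/6},\quad0<\delta\le1.
\]
If \(d\ge6\), then both integrals are infinite for all \(0<\delta\le1\).
\end{theorem}

\begin{proof}
The constant in \eqref{eq:upper} does not depend on the center. For \(d\le5\), it
follows that
\[
I_\LC^{\mathrm{out}}(\A,\delta)\le I_\LC^{\mathrm{in}}(\A,\delta)
\le\int_0^1\sqrt{1+C(\delta\eps)^{-d/3}}\dd\eps\le C\delta^{-d/6}.
\]
The remaining assertions follow by integrating \eqref{eq:lower} at a curved member
of \(\A\).
\end{proof}

When \(\A\) is a ball, no assumption on its center is needed.

\begin{corollary}\label{cor:neighborhood}
For every \(\mu_\oplus\in\LC\) and \(r>0\), the conclusions of
Theorem~\ref{thm:uniform} hold for \(\A=B_\LC(\mu_\oplus,r)\). The constant \(c_\A\)
can be chosen to depend only on \(r\) and \(d\).
\end{corollary}

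\begin{proof}
Let \(X\) have distribution \(\mu\in\LC\), and let \(U\) be independent of \(X\) and
uniform on \([0,1]^d\). Convolution preserves log-concavity, so \((1-t)X+tU\) has a
log-concave density supported in \([0,1]^d\) for \(0<t<1\). Multiplying this density
by \(e^{-t|x|^2}\) and normalizing gives a curved distribution, which converges to
\(\mu\) in \(W_2\) as \(t\to0\). Thus, the curved distributions are dense in \(\LC\).
Since \(\LC\) is totally bounded, some finite set of them meets every ball of radius
\(r\). Take the smallest of the corresponding constants.
\end{proof}

\begin{remark}
Some condition on the center is necessary in Theorem~\ref{thm:main}. A \(W_2\)-ball
of radius \(\delta\) around a point mass becomes a subset of \(\LC^*\) after
translation and dilation by \(1/\delta\). By \eqref{eq:subset},
\(I_\LC(\mu,\delta)=O(1)\) at point masses when \(d\le5\). We have not determined the
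order of \(I_\LC\) at general centers that are not curved, nor whether a logarithmic
factor is needed when \(d(p-1)=3p\).
\end{remark}

\begin{remark}
For \(p=2\), Theorem~\ref{thm:main} remains true in the space of all log-concave
distributions on \(\R^d\), with \(C\) also depending on the second moment of the
center. Indeed, the balls lie in a dilate of \(\LC^*\), and Step 6 does not use bounded
support. This covers nondegenerate normal centers. For the distance \(W_1\), one has
\(\log N(\eta,\LC,W_1)\asymp\eta^{-d/3}\) in every dimension. The separation in Step 6
was proved in \(W_1\), and the upper bound follows from \(W_1\le W_p\) with \(p>1\) so
close to one that \(\kappa>0\).
\end{remark}

\end{document}
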